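# The critical order for locating a sharp change curve on a rough Gaussian background in a random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression on the unit cube in dimension $d\ge2$, with normal errors and a random design whose density is known and bounded away from zero and infinity. The regression function has a cusp of known profile and order $\alpha$ along the graph of an unknown function of Hölder smoothness $s>1$. It also has a remainder whose smoothness across the graph lies in $(\alpha,\alpha+s-1]$. It is observed on top of one realization of a stationary Gaussian field of Matérn type with regularity $H$. On a single line, a cusp of order $\alpha>H$ cannot be located. We show that the graph can nevertheless be located whenever
$$\alpha<\alpha^*=H+\frac{d-1}{2}\Big(1-\frac1s\Big),$$
and we determine the minimax rate, up to constants, throughout this range. If $s\ge d-1$, which is no restriction in the plane, the order $\alpha^*$ is sharp. Above it no estimator is uniformly consistent, however large the cusp, even if the whole field is observed without measurement error. At $\alpha=\alpha^*$, for noninteger $s>d-1$, consistency is decided by a positive and finite critical size of the cusp.

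*Keywords:* Continuous wavelet transform; Edge estimation; Gaussian random field; Minimax rate; Phase transition; Random design; Sharp change point problem.

## 1. Introduction

Let $k=d-1\ge1$. The data are pairs $(X_l,Y_l)$ with
$$Y_l=g(X_l)+Z(X_l)+\varepsilon_l,\qquad 1\le l\le n. \tag{1}$$
The design points $X_l=(U_l,V_l)\in[0,1]^k\times[0,1]$ are independent, with a known density $\mu$ that is bounded away from zero and infinity. The errors $\varepsilon_l$ are independent $N(0,\sigma^2)$ with $\sigma>0$. The background $Z$ is a continuous, centered, stationary Gaussian field on $\mathbb R^d$ with
$$\operatorname{Cov}(Z(x),Z(x'))=(2\pi)^{-d}\int e^{\mathrm i\xi\cdot(x-x')}S(\xi)\,d\xi,\qquad S(\xi)\asymp(1+|\xi|^2)^{-\nu}, \tag{2}$$
where $\nu=H+d/2$ and $H>0$. Here $\asymp$ denotes equality up to positive constant factors. The design, the errors and $Z$ are independent. Condition (2) covers the Matérn fields, and $H=1/2$ gives the roughness of Brownian motion. The function $g$ has a jump or a cusp of order $\alpha$ along the graph $v=\tau(u)$, which we call the change curve in every dimension. The aim is to estimate $\tau$.

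Wavelet methods find a sharp change because it is rougher than its surroundings. This principle underlies Wang (1995), Raimondo (1998), and the random design estimator of Park and Kim (2006). Following Raimondo, Park and Kim illustrate it with kinks ($\alpha=1$) placed on an integrated Brownian path ($H=3/2$). Their example raises the question of how smooth a change can be before a random background hides it. On a line, it is hidden as soon as $\alpha>H$. In images the question arises, for instance, when edges are sought in the Gaussian microwave background (Jin et al. (2005)).

This paper shows that a change curve can be located even when it is smoother than the background, and identifies the limit:
$$\alpha^*=H+\frac k2\Big(1-\frac1s\Big), \tag{3}$$
where $s>1$ is the smoothness of $\tau$. For the class defined in Section 2.1, the minimax error is at most of order $n^{-1/(2H+d)}$ when $\alpha<\alpha^*$. When $\alpha>\alpha^*$ and $s\ge k$, it does not tend to zero. The exponent of the rate therefore falls discontinuously to zero at $\alpha^*$. For $\alpha^*<\alpha<H+k/2$, this failure occurs although any two distinct curves give mutually singular laws of $g+Z$.

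Section 2 defines the problem, discusses earlier work and establishes the critical order. Section 3 gives the minimax rate below that order. Section 4 contains examples, and Section 5 lists the cases left open. All proofs are in Section 6.

## 2. Sharp change curve detection

Section 2.1 defines the class of functions. Section 2.2 explains why existing estimators stop at $\alpha=H$. Section 2.3 gives an estimator that works up to $\alpha^*$, and Section 2.4 gives the converse.

### 2.1. Sharp change curve problem

Fix $\alpha\ge0$ and a profile
$$\phi(v)=A_+v^\alpha1(v>0)+A_-|v|^\alpha1(v<0)$$
that does not agree almost everywhere with a polynomial. Jumps, kinks and unbalanced cusps are all of this form. Fix also $\Delta,L>0$ and
$$s>1,\qquad \alpha<\beta\le\alpha+s-1,$$
and put $m=\lceil s\rceil-1$. These assumptions hold throughout the paper. The class $\mathcal G$ consists of the functions
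$$g(u,v)=\Delta\{a(u)\,\phi(v-\tau(u))+f(u,v)\} \tag{4}$$
that satisfy the following conditions.

(a) $\tau$ maps $[0,1]^k$ into $[1/4,3/4]$. Its partial derivatives of orders $1,\dots,m$ are bounded by $L$, and those of order $m$ are Hölder continuous with exponent $s-m$ and constant $L$.

(b) $a$ is measurable and $1\le a\le2$.

(c) $f$ is measurable, and each $f(u,\cdot)$ has norm at most $L$ in the Besov space $B^\beta_{\infty,\infty}(\mathbb R)$.

Thus on each vertical line $g$ has one sharp change point of order $\alpha$ and is smoother elsewhere. The minimax risk is
$$R_n=\inf_{\hat\tau}\sup_{g\in\mathcal G}E\|\hat\tau-\tau\|_1 ,$$
where $\|\hat\tau-\tau\|_1$ is the volume between the two graphs. The estimators in the infimum may depend on everything except $(\tau,a,f)$.

### 2.2. Discussion of earlier estimators

Without a random background, Korostelev and Tsybakov (1993) obtained the rate $n^{-s/(s+k)}$ for jump curves, and Wang (1998) estimated jump and cusp curves by wavelets. On the line, Raimondo (1998) obtained the rate $n^{-1/(2\alpha+1)}$, and Goldenshluger, Tsybakov and Zeevi (2006) showed how a smooth remainder improves it. Wang (1999) and Wishart (2009) allowed long-range dependent errors. The effect of such errors on a fixed scale vanishes as $n$ grows, whereas the effect of $Z$ does not.

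An $L^1$-normalized isotropic wavelet of width $h$, centered on the curve, receives a signal of order $h^\alpha$ and a background contribution of order $h^H$. For $\alpha>H$, the background dominates at all fine scales. No other method using a single vertical line can succeed either. On such a line $Z$ has spectral density of order $(1+\omega^2)^{-H-1/2}$, so the cusp lies in its Cameron–Martin space, and moving the cusp gives an equivalent law.

The following heuristic leads to (3). Over a window of side $h^{1/s}$, the curve stays within $O(h)$ of a polynomial. Averaging the $h^{k/s-k}$ wavelet coefficients along that polynomial gives the signal-to-noise ratio
$$h^{\alpha-H}\,h^{(k/s-k)/2}=h^{\alpha-\alpha^*}.$$
Strips of this shape are well known. They underlie curvelets for $s=2$ (Candès and Donoho (2005)) and the filament detectors of Arias-Castro, Donoho and Huo (2006) and Arias-Castro, Efros and Levi (2010). The main task is to show that no method does better.

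For this we use the second moment method (Ingster and Suslina (2003)), with random curves that rarely stay close to each other. That idea comes from the unpredictable paths of Benjamini, Pemantle and Peres (1998), which Arias-Castro et al. (2008) applied to detection on lattices. Here it has to work on infinitely many scales at once. Our result at $\alpha=\alpha^*$ has a one-dimensional precursor in Davis and Monroe (1984). They showed that a randomly placed square-root cusp on a Brownian path gives an absolutely continuous law when it is small and a singular law when it is large. We are not aware of an earlier determination of the critical order, or of the minimax rate, for change curves in model (1).

### 2.3. Wavelet transform along curves

Away from the origin, the Fourier transform $\hat\phi$ is smooth, nonzero and homogeneous of degree $-\alpha-1$. Take a smooth, even function $\theta\ge0$, not identically zero, supported in $\{1/2<|\omega|<1\}$. Define a real Schwartz wavelet $\psi$ by $\hat\psi=\theta/\overline{\hat\phi}$, and put $\psi_i(v)=2^{i(\alpha+1)}\psi(2^iv)$. Then
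$$\int\phi(v-t')\psi_i(v-t)\,dv=\rho(2^i(t-t')),\qquad \rho(t)=\frac1{2\pi}\int\theta(\omega)\cos(\omega t)\,d\omega, \tag{5}$$
and $\rho(0)-\rho(t)\asymp\min(t^2,1)$.

Fix a point $u_0\in[0,1]^k$ and a small constant $b\in(0,1/2]$, and let $b_j=b\,2^{-j/s}$. Let $Q_0\supset Q_1\supset\cdots$ be cubes in $[0,1]^k$ with sides $b_j$ and a vertex at $u_0$. For a polynomial $p(u)=\sum_{|\lambda|\le m}p_\lambda(u-u_0)^\lambda$, put
$$\|p\|_j=\sum_\lambda|p_\lambda|\,b_j^{|\lambda|}.$$
Let $\mathcal P_j$ be the finite set of such polynomials with
$$p_\lambda\in b\,2^{-j}b_j^{-|\lambda|}\mathbb Z,\qquad p_0\in[1/5,4/5],\qquad |p_\lambda|\le L+1 .$$
The empirical wavelet transform at level $i$, averaged along $p$ over $Q_j$, is
$$T_{i,j}(p)=\frac1{n|Q_j|}\sum_{l=1}^n\frac{Y_l}{\mu(X_l)}\,1_{Q_j}(U_l)\,\psi_i(V_l-p(U_l)).$$
With $J=\lfloor(2\nu)^{-1}\log_2n\rfloor$, define
$$\hat p_J=\arg\max_{p\in\mathcal P_J}\sum_{i=0}^JT_{i,i}(p),\qquad \tilde\tau(u_0)=\hat p_J(u_0). \tag{6}$$
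Ties are broken by a fixed rule.

**Theorem 1** *Let $b$ be sufficiently small. There is a constant $\Delta_1<\infty$ such that, if either $\alpha<\alpha^*$, or $\alpha=\alpha^*$ and $\Delta\ge\Delta_1$, then*
$$\sup_{g\in\mathcal G}\ \sup_{u_0}E|\tilde\tau(u_0)-\tau(u_0)|^2\le Cn^{-2/(2H+d)}.$$

**Remark 1** The estimator does not use $\Delta$ or $\sigma$, and it uses $S$ only through $H$. The number of candidates in (6) is polynomial in $n$.

### 2.4. The critical order

**Theorem 2** *Suppose that one of the following holds:*

*(i) $\alpha>\alpha^*$, $s\ge k$, and $\Delta>0$ is arbitrary;*

*(ii) $\alpha=\alpha^*$, $s>k$ is not an integer, and $\Delta$ is sufficiently small.*

*Then $\inf_nR_n>0$. The minimax risk remains positive if $g+Z$ is observed exactly on all of $[0,1]^d$. Moreover, for any sequence of tests of $g=0$ in model (1) whose levels tend to zero, the minimum power over $\mathcal G$ tends to zero.*

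*If in addition $s\ge\lceil\nu\rceil$, these conclusions hold for the subclass with $a=1$ and $f=0$.*

The next result shows that the obstacle is the number of possible curves. No comparison of two curves can reveal it.

**Proposition 3** *Let $\alpha<H+k/2$. If $g,g'\in\mathcal G$ have different change curves, then the laws of $g+Z$ and $g'+Z$ on $L^2([0,1]^d)$ are mutually singular.*

**Corollary 4** *Let $\alpha=\alpha^*$, and let $s>k$ be a noninteger. There is $\Delta_c\in(0,\infty)$ such that $R_n\to0$ for $\Delta>\Delta_c$ and $\inf_nR_n>0$ for $\Delta<\Delta_c$.*

## 3. Estimation of the change curve at the minimax rate

For $\alpha<\alpha^*$, the estimator (6) locates the curve to within $2^{-J}$. At finer scales the measurement errors dominate the background, and a local search improves the estimate. Refining a wavelet estimate locally is an idea of Raimondo (1998). We repeat it over a sequence of shrinking windows.

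### 3.1. Refinement of the preliminary estimator

Put $\gamma=\beta-\alpha+1\in(1,s]$, and fix a large integer $K$. For $j\ge J$, let
$$i_j=\max\{J,\lceil j/\gamma\rceil+K\},\qquad G_j=4^{-j}\sum_{i=i_j}^j2^{i(1-2\alpha)},\qquad N_j=n2^{-jk/s}G_j. \tag{7}$$
For large $n$ we have $i_j\le j$, and $N_J\ge1$ if $\alpha<\alpha^*$. Let $J_1$ be the largest $j$ with $N_j\ge1$. For $j=J+1,\dots,J_1$, define
$$\hat p_j=\arg\max\Big\{\sum_{i=i_j}^j2^{-i(2\alpha+1)}T_{i,j}(p):\ p\in\mathcal P_j,\ \|p-\hat p_{j-1}\|_j\le3\cdot2^{-j}\Big\}, \tag{8}$$
with $\hat p_j=\hat p_{j-1}$ if there is no candidate. The final estimator is $\hat\tau(u_0)=\hat p_{J_1}(u_0)$.

### 3.2. Rate of convergence

Define
$$\delta_n=\begin{cases}
n^{-\frac{s}{(2\alpha+1)s+k}}, & \alpha<\frac12,\\[4pt]
(n\log n)^{-\frac s{2s+k}}, & \alpha=\frac12,\\[4pt]
\max\Big\{n^{-\left(1-\frac{2\alpha-1}{2H+d}\right)\frac s{2s+k}},\ n^{-\frac{s}{2s+k+s(2\alpha-1)/\gamma}}\Big\}, & \alpha>\frac12 .
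\end{cases} \tag{9}$$

**Theorem 5** *Let $\alpha<\alpha^*$. Then $R_n\asymp\delta_n$. If $b$ is sufficiently small and $K$ is sufficiently large, then for all large $n$,*
$$\sup_{g\in\mathcal G}\ \sup_{u_0}E|\hat\tau(u_0)-\tau(u_0)|^2\le C\delta_n^2 .$$
*If instead $\alpha=\alpha^*$ and $\Delta\ge\Delta_1$, then $R_n\asymp n^{-1/(2H+d)}$.*

This theorem holds for all $d\ge2$ and $s>1$.

**Remark 2** As $\alpha\uparrow\alpha^*$ with $\gamma$ fixed, the exponent of $1/n$ in (9) tends to $1/(2H+d)$. For $\alpha\le1/2$, the rate does not involve $H$. In that range, if $s\ge k$ and $\alpha\neq\alpha^*$, the roughness of the background either has no effect on the rate or rules out consistency.

**Remark 3** For $\alpha=0$, (9) is the rate of Korostelev and Tsybakov (1993). Formally setting $k=0$ turns the first line into the rate of Raimondo (1998), and the last term into that of Goldenshluger, Tsybakov and Zeevi (2006). The change at $\alpha=1/2$ is familiar from parametric problems (Ibragimov and Has'minskii (1981)).

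## 4. Examples

Consider a planar image with a background of Brownian roughness and a curve with bounded curvature, so that $d=2$, $H=1/2$ and $s=2$. Then $\alpha^*=3/4$. Table 1 gives the rates from Theorems 2 and 5. Its last entry holds even when $a=1$ and $f=0$ are known.

**Table 1** Order of $R_n$ for $d=2$, $H=1/2$, $s=2$ and $\beta=\alpha+1$

| $0\le\alpha<1/2$ | $\alpha=1/2$ | $1/2<\alpha<3/4$ | $\alpha>3/4$ |
|---|---|---|---|
| $n^{-2/(4\alpha+3)}$ | $(n\log n)^{-2/5}$ | $n^{-4(2-\alpha)/15}$ | $1$ |

As a second example, take a kink ($\alpha=1$), which cannot be located on a line when $H<1$. In the plane with $s=2$, it can be located if $H>3/4$ and cannot if $H<3/4$. In three dimensions with $H=1/2$, it can be located for every $s>2$.

## 5. Concluding remarks

In the plane, the order of the minimax risk over $\mathcal G$ is now determined for every $H>0$, $s>1$ and $\alpha\ne\alpha^*$. The same is true in higher dimensions when $s\ge d-1$.

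Several cases remain open. For $1<s<d-1$, we have the rate below $\alpha^*$ but have not proved that $\alpha^*$ is the limit. At $\alpha=\alpha^*$, we do not know the value of $\Delta_c$ or the rate just above it, and Theorem 2 does not cover integer $s$. Finally, the estimators use $\phi,s,\beta,L,H$ and $\mu$, and we have not studied adaptation to these quantities.

## 6. Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$, $u_0$, $g\in\mathcal G$ or the levels. They do not depend on $\Delta$ either, except in Section 6.4. We write $\omega$ for the last coordinate of the frequency $\xi$, and put
$$\kappa=2\nu-2\alpha-1,\qquad\text{so that}\qquad \kappa-k/s=2(\alpha^*-\alpha). \tag{10}$$

### 6.1. Proof of Theorem 1

For a bounded function $w$, put
$$\hat T(w)=\frac1n\sum_l\frac{Y_lw(X_l)}{\mu(X_l)},\qquad T(w)=\int_{[0,1]^d}gw,\qquad \mathcal V(w)=\operatorname{Var}\int_{[0,1]^d}Zw .$$

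**Lemma 6** *For $x\ge1$, with probability at least $1-5e^{-x}$,*
$$|\hat T(w)-T(w)|\le\sqrt{2x\mathcal V(w)}+C(\Delta+\sqrt x)\Big(\sqrt{\frac xn}\,\|w\|_2+\frac xn\|w\|_\infty\Big).$$

*Proof.* The first term bounds the normal variable $|\int_{[0,1]^d}Zw|$ with probability at least $1-2e^{-x}$. Let $M=\sigma+\sup_{[0,1]^d}(|g|+|Z|)$. By Gaussian concentration, $M\le C(\Delta+\sqrt x)$ with probability at least $1-e^{-x}$.

Given $Z$, the variables $Y_lw(X_l)/\mu(X_l)$ are independent with mean $\int_{[0,1]^d}(g+Z)w$. Their absolute moments of order $q\ge2$ are at most $q!\,(CM)^q\|w\|_2^2\|w\|_\infty^{q-2}$. By Bernstein's inequality, their average deviates from its mean by at most $CM(\sqrt{x/n}\,\|w\|_2+x\|w\|_\infty/n)$, with probability at least $1-2e^{-x}$. ∎

For a cube $Q\subset[0,1]^k$ and a measurable function $p$, define
$$\ell_i(p;Q)=\frac1{|Q|}\int_Qa(u)\{\rho(0)-\rho(2^i(p(u)-\tau(u)))\}\,du\ \ge0 .$$

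**Lemma 7** *For $i$ in a finite set of nonnegative integers, let $t_i\ge0$ and let $Q^{(i)}\subset[0,1]^k$ be cubes. Let $p,p'$ be measurable, with values in $[1/8,7/8]$ on these cubes. Put $w=\sum_iw_i$, where*
$$w_i(u,v)=\frac{t_i}{|Q^{(i)}|}1_{Q^{(i)}}(u)\{\psi_i(v-p(u))-\psi_i(v-p'(u))\}.$$
*Put also $e_i=\min\{1,2^i\sup_{Q^{(i)}}|p-p'|\}$ and $\Gamma_i=t_i^2e_i^2\,2^{i(2\alpha+1)}/|Q^{(i)}|$. Then*
$$\Big|T(w)+\Delta\sum_it_i\{\ell_i(p;Q^{(i)})-\ell_i(p';Q^{(i)})\}\Big|\le C\Delta\sum_it_ie_i2^{-i(\beta-\alpha)}, \tag{11}$$
$$\|w\|_2^2\le C\sum_i\Gamma_i,\qquad \mathcal V(w)\le C\sum_i2^{-2i\nu}\Gamma_i,\qquad \|w\|_\infty\le C\sum_i\frac{t_ie_i2^{i(\alpha+1)}}{|Q^{(i)}|}. \tag{12}$$

*Proof.* For $t\in[1/8,7/8]$, (5) gives
$$\int_0^1g(u,v)\psi_i(v-t)\,dv=\Delta\{a(u)\rho(2^i(t-\tau(u)))+r_i(u,t)\},$$
where $r_i$ is $\int_{\mathbb R}f(u,v)\psi_i(v-t)\,dv$ minus an integral over $v\notin[0,1]$. The spectra of $\psi$ and $\psi'$ lie in an annulus, so condition (c) bounds the first part, and $2^{-i}$ times its $t$-derivative, by $C2^{-i(\beta-\alpha)}$. The second part and its derivative decay faster than any power of $2^{-i}$, because $\psi$ is a Schwartz function. Hence $|r_i|+2^{-i}|\partial_tr_i|\le C2^{-i(\beta-\alpha)}$, which gives (11).

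The mean value theorem gives $\|w_i\|_2^2\le C\Gamma_i$ and the bound on $\|w\|_\infty$. The transforms $\hat w_i$ are supported in the disjoint sets $\{2^{i-1}<|\omega|<2^i\}$, on which $S\le C2^{-2i\nu}$. This gives the bound on $\|w\|_2^2$, and also $\operatorname{Var}\int_{\mathbb R^d}Zw\le C\sum_i2^{-2i\nu}\Gamma_i$.

It remains to remove the region $v\notin[0,1]$. There the $L^2$ norm of $w_i$ is at most $C2^{-i(\nu+1)}\Gamma_i^{1/2}$. Since $S$ is bounded, the Cauchy–Schwarz inequality shows that this region contributes a standard deviation of at most $C(\sum_i2^{-2i\nu}\Gamma_i)^{1/2}$. ∎

*Polynomial approximation.* Until $b$ is fixed, constants do not depend on it. Put $\vartheta=1-m/s>0$. The definition of the norms gives
$$\sup_{Q_j}|p|\le\|p\|_j,\qquad \|p\|_{j+1}\le\|p\|_j,\qquad 2^{j+1}\|p\|_{j+1}\ge2^\vartheta\,2^j\|p\|_j. \tag{13}$$
Also, $|p|\ge c\|p\|_j$ on a subset of $Q_j$ of measure at least $c|Q_j|$. Indeed, after rescaling $Q_j$ to the unit cube, a polynomial of norm one has supremum at least $c$ and gradient at most $C$. For small $b$, all members of all $\mathcal P_j$ take values in $[1/8,7/8]$ on $Q_0$.

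Let $p^*$ be the Taylor polynomial of $\tau$ of degree $m$ at $u_0$. For $j'\ge J$, round its coefficients to the lattice of $\mathcal P_{j'}$ to obtain $p^*_{j'}$. The lattice meshes tend to zero because $m<s$, so $p^*_{j'}\in\mathcal P_{j'}$ for large $n$. Taylor's theorem and (13) give
$$\sup_{Q_j}|\tau-p^*|\le Cb2^{-j},\qquad \|p^*_{j'}-p^*\|_j\le Cb2^{-j}\qquad(j\le j'). \tag{14}$$
Since $\rho(0)-\rho(t)\asymp\min(t^2,1)$, there is $c_0>0$ such that, for small $b$ and $i\le j\le j'$,
$$\ell_i(p^*_{j'};Q_j)\le Cb^24^{i-j},\qquad \ell_i(p;Q_j)\ge c_04^{i-j}\ \text{ if }\ \|p-p^*\|_j>2^{-j}. \tag{15}$$

*The mean of the criterion.* Consider $p\in\mathcal P_J$ with $\|p-p^*\|_J>2^{-J}$. Let $j\ge0$ be the first level at which $\|p-p^*\|_j>2^{-j}$, and call $q=J-j+1$ the depth of $p$. By (13), the same inequality holds at all levels from $j$ to $J$.

Apply Lemma 7 with $p'=p_J^*$, $t_i=1$ and $Q^{(i)}=Q_i$ for $0\le i\le J$. Then $\hat T(w)$ is the criterion in (6) at $p$ minus its value at $p^*_J$. By (13) and (14),
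$$e_i\le C2^{-\vartheta(j-i)}\qquad(i<j). \tag{16}$$
For $i\ge j$, (15) shows that $\ell_i(p;Q_i)-\ell_i(p_J^*;Q_i)\ge c_0-Cb^2$. For $i<j$, this difference is at least $-C\min(b^2,e_i)\ge-Cb\sqrt{e_i}$, because $\rho$ is bounded and Lipschitz. The sum of the differences is thus at least $(c_0-Cb^2)q-Cb$.

Now fix $b$ so small that this is at least $c_0q/2$ for all $q\ge1$, and that $Cb\le1$ in (14). From here on, constants may depend on $b$.

By (16), the right side of (11) is at most $C\Delta2^{-cj}$. Since $j+q=J+1$, this is at most $c_0\Delta q/4$ for every $j$ once $n$ is large. Therefore
$$T(w)\le-c_0\Delta q/4. \tag{17}$$
A polynomial of depth $q$ satisfies
$$|p(u_0)-\tau(u_0)|\le\|p-p^*\|_J\le C2^{q-J}. \tag{18}$$
For $j\ge1$ this follows from $\|p-p^*\|_{j-1}\le2^{1-j}$, and for $j=0$ from the boundedness of the coefficients. Each coefficient therefore has at most $C2^q$ possible values. So there are at most $e^{C_1q}$ polynomials of depth $q$, for a constant $C_1$.

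*The fluctuations.* Put $\varpi=2(\alpha^*-\alpha)\ge0$. By (10), (12) and $n\asymp2^{2J\nu}$,
$$\mathcal V(w)\le C\sum_{i=0}^Je_i^22^{-i\varpi},\qquad \frac{\|w\|_2^2}n\le C2^{-J\varpi},\qquad \frac{\|w\|_\infty}n\le C2^{-J(\varpi+\alpha)}.$$
The event $\hat p_J=p$ requires $\hat T(w)\ge0$.

Suppose first that $\alpha<\alpha^*$. Then $\mathcal V(w)\le C2^{-cj}$ by (16). Use Lemma 6 with $x=C_1(J+1)+3\log n$. Its bound is at most $C\sqrt J\,2^{-cj}+o(1)$. This is $o(q)$ uniformly in $j$, because either $j\ge J/2$ or $q\ge J/2$. By (17) and a union bound, for large $n$,
$$P(\|\hat p_J-p^*\|_J>2^{-J})\le5(J+1)n^{-3}\le n^{-2}. \tag{19}$$
This proves the theorem in this case.

Suppose next that $\alpha=\alpha^*$, so that $\alpha>0$ and $\mathcal V(w)\le Cq$. Use Lemma 6 with $x=(C_1+2)q$. Since $q2^{-J\alpha}\le C$, its bound is at most $C(q+\Delta\sqrt q)$. There are constants $\Delta_1$ and $q_0$ such that this is less than $c_0\Delta q/4$ whenever $\Delta\ge\Delta_1$ and $q\ge q_0$. For such $q$, the probability that $\hat p_J$ has depth $q$ is at most $5e^{-2q}$. By (18),
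$$E|\tilde\tau(u_0)-\tau(u_0)|^2\le C4^{-J}\Big(4^{q_0}+\sum_{q\ge q_0}4^qe^{-2q}\Big)\le Cn^{-1/\nu}.\qquad∎$$

### 6.2. Proof of Theorem 2

We split the signal into scales, construct a prior on curves, and bound a second moment in a more informative experiment.

*Splitting the signal.* Multiply $\phi$ by a smooth, compactly supported function equal to one on $[-1,1]$. The $l$th derivative of the Fourier transform of the product is $O((1+|\omega|)^{-\alpha-1-l})$. Let $\phi_j$, $j\ge0$, be the Littlewood–Paley pieces of the product. Their spectra lie in $\Lambda_0=\{|\omega|\le2\}$ and $\Lambda_j=\{2^{j-1}\le|\omega|\le2^{j+1}\}$. Integration by parts gives, for each fixed $l\geq0$,
$$|\phi_j^{(l)}(v)|\le C2^{j(l-\alpha)}(1+2^j|v|)^{-2}. \tag{20}$$

Let $r=\lceil\nu\rceil$ and $\Omega=[-1,2]^k$. Let $\chi_0$ be smooth, supported in $\Omega$ and equal to one on $[0,1]^k$. Suppose that $\tau,\tau_0,\tau_1,\dots$ are functions on $\mathbb R^k$, that $\tau$ satisfies (a) on $[0,1]^k$, and that for some $\eta\in(0,1]$,
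$$|\tau_j-\tau|\le C\eta2^{-j\gamma},\qquad |\partial^\lambda\tau_j|\le C2^{j(|\lambda|-1)}\quad(1\le|\lambda|\le r). \tag{21}$$
Define
$$h_j(u,v)=\chi_0(u)\phi_j(v-\tau_j(u)),\qquad g=\Delta\sum_{j\ge0}h_j. \tag{22}$$
Almost everywhere on the unit cube, $g$ has the form (4) with $a=1$ and
$$f(u,v)=\sum_j\{\phi_j(v-\tau_j(u))-\phi_j(v-\tau(u))\}.$$
The $j$th term has spectrum in $\Lambda_j$ as a function of $v$, and it is bounded by $C\eta2^{j(1-\alpha-\gamma)}=C\eta2^{-j\beta}$. So $f(u,\cdot)$ has Besov norm at most $C\eta$, and $g\in\mathcal G$ for small $\eta$. If every $\tau_j$ equals $\tau$, then $f=0$.

By (21), the function $2^j(v-\tau_j(u))$ has bounded derivatives of orders $1,\dots,r$ in the variables $(2^ju,2^jv)$. The chain rule and (20) give
$$|\partial^\lambda h_j(u,v)|\le C2^{j(|\lambda|-\alpha)}(1+2^j|v-\tau(u)|)^{-2}\,1_\Omega(u),\qquad|\lambda|\le r. \tag{23}$$

Let $\mathbb K_j$ be the space of real functions in the Sobolev space $W^{r,2}(\mathbb R^d)$ whose Fourier transforms vanish for $\omega\notin\Lambda_j$. Give it the inner product
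$$[y,y']_j=\sum_{|\lambda|\le r}2^{2j(\nu-|\lambda|)}\int\partial^\lambda y\,\partial^\lambda y' .$$
By (2), $1/S(\xi)\le C2^{2j\nu}(1+2^{-2j}|\xi|^2)^r$. The sets $\Lambda_j$ have bounded overlap. Hence any finite sum $y=\sum_jy_j$ with $y_j\in\mathbb K_j$ satisfies $(2\pi)^{-d}\int|\hat y|^2/S\le C_0\sum_j[y_j,y_j]_j$, for a constant $C_0$. Fourier inversion and the Cauchy–Schwarz inequality then give, for all points $x_l$ and real numbers $t_l$,
$$\Big|\sum_lt_ly(x_l)\Big|^2\le C_0\sum_j[y_j,y_j]_j\cdot\operatorname{Var}\Big(\sum_lt_lZ(x_l)\Big). \tag{24}$$

Let $(h_j)$ and $(h_j')$ come from two curves $\tau$ and $\tau'$. Take any $\kappa'\in(0,1)$ with $\kappa'\ge\kappa$. Integrating the product of the bounds (23) over $v$ gives
$$\sum_j|[h_j,h_j']_j|\le C\sum_j2^{j\kappa}\int_\Omega(1+2^j|\tau-\tau'|)^{-2}\,du\le C\int_\Omega|\tau-\tau'|^{-\kappa'}du. \tag{25}$$

*The prior.* In case (i) we have $\kappa<k/s$. Choose a noninteger $s'>s$ and $\kappa'>\max(\kappa,0)$ with $s'\kappa'<k$. In case (ii), take $s'=s$ and $\kappa'=\kappa=k/s$. In both cases $s'>k$ and $0<\kappa'<1$.

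Choose an integer $B\ge2$ with $5\cdot2^kB^{k-s'}\le1/4$. Let $\chi\ge0$ be smooth and supported in $[-1,1]^k$, with $\sum_{z\in\mathbb Z^k}\chi(u-z)=1$. With independent variables $\zeta_{i,z}$, uniform on $[-1,1]$, put
$$\tau(u)=\frac12+\eta\sum_{i\ge0}B^{-is'}\sum_{z\in\mathbb Z^k}\zeta_{i,z}\,\chi(B^iu-z). \tag{26}$$
The derivatives of order $l$ of the $i$th term are bounded by $C\eta B^{i(l-s')}$. Since $s'$ is not an integer, splitting the series at $B^i\approx1/|u-u'|$ shows that $\tau-1/2$ has $C^{s'}$ norm at most $C\eta$. So (a) holds for small $\eta$.

Let $\tau_j$ be the partial sum in (26) over $B^i\le2^j$. Then (21) holds, because $s'\ge\gamma>1$. If $s\ge r$, we take $\tau_j=\tau$ instead. This also satisfies (21), and it gives $f=0$. Fix $\eta$ so small that the function (22) always belongs to $\mathcal G$. This choice does not depend on $\Delta$.

**Lemma 8** *Let $\tau,\tau'$ be independent copies of (26), and put $W=\int_\Omega|\tau-\tau'|^{-\kappa'}du$. If $s'\kappa'<k$, then $Ee^{tW}<\infty$ for every $t>0$. If $s'\kappa'=k$, then $Ee^{tW}<\infty$ for all sufficiently small $t>0$.*

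*Proof.* Write $D=\tau-\tau'=\eta\sum_iB^{-is'}D_i$, where $|D_i|\le2$. Let $D_{<i}$ be the sum of the terms of levels below $i$, and let $\mathcal F_i$ be generated by their coefficients. Put
$$\Omega_i=\{u\in\Omega:|D_{<i}(u)|\le5\eta B^{-is'}\},\qquad W_i=B^{ik}|\Omega_i|.$$
Then $\Omega_0=\Omega$ and $\Omega_{i+1}\subset\Omega_i$. Since $|D-D_{<i}|\le4\eta B^{-is'}$, the set $\Omega_i$ contains every $u\in\Omega$ with $|D(u)|\le\eta B^{-is'}$. Splitting $\Omega$ according to the size of $|D|$ gives
$$W\le\eta^{-\kappa'}\sum_{i\ge0}B^{(i+1)s'\kappa'}|\Omega_i|=C\sum_{i\ge0}B^{-i(k-s'\kappa')}W_i. \tag{27}$$

At each $u$, one of the numbers $\chi(B^iu-z)$ is at least $2^{-k}$. So $D_i(u)$, which is independent of $\mathcal F_i$, has a density bounded by $2^{k-1}$. For $u$ to lie in $\Omega_{i+1}$, it must lie in $\Omega_i$, and $D_i(u)$ must fall in an $\mathcal F_i$-measurable interval of length $10B^{-s'}$. Therefore
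$$E(W_{i+1}\mid\mathcal F_i)\le5\cdot2^kB^{k-s'}W_i\le W_i/4. \tag{28}$$

Partition $\Omega$ into grid cubes $Q$ of side $B^{-i}$. Then $W_{i+1}=\sum_QW_Q$, where $W_Q=B^{(i+1)k}|\Omega_{i+1}\cap Q|$ lies in $[0,B^k]$. Given $\mathcal F_i$, the variable $W_Q$ depends only on the level $i$ coefficients at the vertices of $Q$. Sort the cubes into $2^k$ classes by the parities of their coordinates. Cubes in the same class share no vertex, so their variables $W_Q$ are conditionally independent.

Put $t_0=(2B)^{-k}$. We apply Hölder's inequality over the classes, then the bound $e^x\le1+2x$ on $[0,1]$, and then (28):
$$E(e^{t_0W_{i+1}}\mid\mathcal F_i)\le\prod_Q\big\{E(e^{2^kt_0W_Q}\mid\mathcal F_i)\big\}^{2^{-k}}\le e^{2t_0E(W_{i+1}\mid\mathcal F_i)}\le e^{t_0W_i/2}.$$
Hence $\exp\{\frac{t_0}2\sum_{l<i}W_l+t_0W_i\}$ is a supermartingale, and
$$E\exp\Big(\frac{t_0}2\sum_{i\ge0}W_i\Big)\le e^{3^kt_0}.$$
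With (27), this proves the assertion for $s'\kappa'=k$. If $s'\kappa'<k$, then for any $t$ the weight of $W_i$ in the bound for $tW$ is at most $t_0/2$ for all but finitely many $i$. The remaining terms are bounded, since $W_i\le3^kB^{ik}$. ∎

*The second moment.* Fix the design points $x_1,\dots,x_n$ and an integer $M$. For the moment, truncate (22) to $j\le M$. Let $\mathbb K=\bigoplus_{j\le M}\mathbb K_j$, with inner product $\langle y,y'\rangle=C_0\sum_j[y_j,y_j']_j$. Consider the Gaussian shift experiment on $\mathbb K$ with mean $\Delta h$, where $h=(h_j)_{j\le M}$. In it we observe $\Delta\langle h,y\rangle+\mathcal W(y)$ for $y\in\mathbb K$, with $\mathcal W$ an isonormal process.

This experiment can simulate the data. By (24), the functionals $y\mapsto\sum_jy_j(x_l)$ are represented by vectors of $\mathbb K$ whose Gram matrix $\Sigma'$ satisfies $\Sigma'\le\Sigma$, where $\Sigma$ is the covariance matrix of $(Z(x_l))_l$. Evaluate the observation at these vectors, and add an independent normal vector with covariance $\Sigma-\Sigma'+\sigma^2I$. The result has the law of $(Y_l)_l$ for the truncated signal. Every estimator or test based on $(Y_l)_l$ is thus a randomized procedure in the shift experiment.

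Let $L_h$ be the likelihood ratio of mean $\Delta h$ to mean zero in the shift experiment. By (25),
$$E_0L_hL_{h'}=e^{\Delta^2\langle h,h'\rangle}\le e^{C\Delta^2W}.$$
By Lemma 8, the right side is integrable under two independent draws from the prior. This holds for every $\Delta$ in case (i), and for small $\Delta$ in case (ii).

Write $\Pi$ for the prior. Two curves within $t$ of the same estimate are within $2t$ of each other. So for any estimator $\hat\tau$ and any $t>0$, the Cauchy–Schwarz inequality gives, under the joint law of the curve and the data,
$$P(\|\hat\tau-\tau\|_1\le t)^2=\Big(E_0\int1(\|\hat\tau-\tau\|_1\le t)L_h\,d\Pi\Big)^2\le E\big\{1(\|\tau-\tau'\|_1\le2t)\,e^{C\Delta^2W}\big\}. \tag{29}$$
Since $W<\infty$ almost surely, $\|\tau-\tau'\|_1>0$ almost surely. By dominated convergence, there is $t>0$ for which the right side is at most $1/4$. This $t$ does not depend on $M$, $n$ or the design.

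Here $\alpha\ge\alpha^*>0$, so the series (22) converges uniformly. As $\sigma>0$, the laws of the data converge in total variation when $M\to\infty$. Thus (29) holds for the full signal. Averaging over the design shows that every estimator has Bayes risk at least $t/2$, and hence $R_n\ge t/2$.

The same argument applies to a test with values in $[0,1]$. Its average power under the prior is at most $(Ee^{C\Delta^2W})^{1/2}$ times the square root of its level. This proves the assertion about tests.

Finally, let $\bar\tau$ be an estimator based on the whole field $g+Z$. We may assume that it takes values in $[0,1]$. Under the prior the field is continuous, so it is almost surely a measurable function of the infinite sample $(X_l,Y_l)_{l\ge1}$. Let $\bar\tau_n$ be the conditional expectation of $\bar\tau$ given the first $n$ pairs, under the joint law. By martingale convergence, $E\|\bar\tau_n-\bar\tau\|_1\to0$. Each $\bar\tau_n$ has Bayes risk at least $t/2$, and therefore so does $\bar\tau$. ∎

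### 6.3. Proofs of Proposition 3 and Corollary 4

For Proposition 3, apply Lemma 7 at a single level $i$, with $t_i=1$, $Q^{(i)}=[0,1]^k$, $p=\tau$ and $p'=\tau'$. The set $\{\tau\ne\tau'\}$ has positive measure, and $\rho$ vanishes at infinity. So by (11), as $i\to\infty$, the integral of $gw_i$ over the unit cube has a positive limit, and that of $g'w_i$ has a negative limit.

By (12), $\mathcal V(w_i)\le C2^{-i\kappa}$, and $\kappa>0$ because $\alpha<H+k/2$. Hence the integral of $Zw_i$ tends to zero almost surely. The sign of the limit of the observed integrals separates the two laws. ∎

For Corollary 4, we first show that $R_n$ is nonincreasing in $\Delta$. Let $0<t<1$, and replace $Y_l$ by $tY_l+\sqrt{1-t^2}\,(Z'(X_l)+\varepsilon_l')$, where $Z'$ and $\varepsilon_l'$ are independent copies of $Z$ and $\varepsilon_l$. This gives model (1) with $t\Delta$ in place of $\Delta$. Averaging an estimator over the added randomness does not increase its risk, since the loss is convex.

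The risk $R_n$ is also nonincreasing in $n$. So $\Delta_c=\inf\{\Delta:R_n\to0\}$ has the two stated properties. It is finite by Theorem 1 and positive by Theorem 2. ∎

### 6.4. Proof of Theorem 5

Throughout, $n$ is large.

*The last level.* Since $i_j\le i_{j+1}\le i_j+1$, (7) gives $c\le N_{j+1}/N_j\le3/4$. By (10), $N_J\asymp2^{2J(\alpha^*-\alpha)}$. For $\alpha<\alpha^*$, it follows that
$$J_1-J\asymp\log n,\qquad N_{J_1}\asymp1,\qquad N_j\ge(4/3)^{J_1-j}\quad(J\le j\le J_1). \tag{30}$$
At $j=J_1$, the sum in (7) has order
$$2^{J_1(1-2\alpha)},\qquad \log n,\qquad \min\{2^{J(1-2\alpha)},2^{J_1(1-2\alpha)/\gamma}\}$$
for $\alpha<1/2$, $\alpha=1/2$ and $\alpha>1/2$, respectively. Solving $N_{J_1}\asymp1$ gives $2^{-J_1}\asymp\delta_n$.

*The upper bound.* Let $\alpha<\alpha^*$. Say that step $j$ succeeds if $\|\hat p_j-p^*\|_j\le2^{-j}$. By (19), step $J$ fails with probability at most $n^{-2}\le C\delta_n^2$.

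Let $j>J$, and suppose that step $j-1$ succeeds. By (13) and (14), $p_j^*$ is a candidate in (8). All candidates then lie in the nonrandom set $\{p\in\mathcal P_j:\|p-p_j^*\|_j\le6\cdot2^{-j}\}$, which has at most $C$ elements.

Take $p$ in this set with $\|p-p^*\|_j>2^{-j}$. Apply Lemma 7 with $p'=p_j^*$, $Q^{(i)}=Q_j$ and $t_i=2^{-i(2\alpha+1)}$ for $i_j\le i\le j$. Here $e_i\le6\cdot2^{i-j}$ and $G_j=\sum_it_i4^{i-j}$. By (11) and (15),
$$T(w)\le-\tfrac12c_0\Delta G_j+C\Delta\sum_it_i4^{i-j}2^{j-i\gamma}\le-\tfrac14c_0\Delta G_j$$
for large $K$, because $2^{j-i\gamma}\le2^{-K}$ when $i\ge i_j$. All the levels satisfy $i\ge J$, so $2^{-2i\nu}\le C/n$, and (12) gives
$$\mathcal V(w)+\frac{\|w\|_2^2}n\le\frac{C2^{jk/s}G_j}n=\frac{CG_j^2}{N_j},\qquad \frac{\|w\|_\infty}n\le\frac{C2^{jk/s}}n=\frac{CG_j}{N_j}.$$
For $1\le x\le N_j$, the bound in Lemma 6 is therefore at most $CG_jx/\sqrt{N_j}$. Taking $x=c\sqrt{N_j}$ with $c$ small shows that $P(\hat T(w)\ge0)\le Ce^{-c\sqrt{N_j}}$. If this $x$ is less than one, the inequality is trivial. A union bound gives the same estimate for the probability that step $j$ is the first to fail.

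If step $j>J$ is the first to fail, the constraints in (8) bound the final error by $2^{1-j}+3\sum_{i\ge j}2^{-i}=8\cdot2^{-j}$. By (30),
$$E|\hat\tau(u_0)-\tau(u_0)|^2\le4^{-J_1}+n^{-2}+C\sum_{j=J+1}^{J_1}4^{-j}\exp\{-c(4/3)^{(J_1-j)/2}\}\le C\delta_n^2 .$$
Integration over $u_0$ gives $R_n\le C\delta_n$. For $\alpha=\alpha^*$, the upper bound follows from Theorem 1.

*The lower bound.* For $\alpha=\alpha^*$, put $J_1=J$. Then $N_{J_1}\asymp1$ in all cases, and it suffices to show that $R_n\ge c\delta$ with $\delta=2^{-J_1}$.

Let $M=\lceil\delta^{-1/s}\rceil$, and let $\chi_1$ be a nonzero smooth function supported in $(0,1)^k$. For $\zeta_z\in\{0,1\}$, put
$$\tau(u)=\frac12+\eta\delta\sum_{z\in\{0,\dots,M-1\}^k}\zeta_z\,\chi_1(Mu-z).$$
Condition (a) holds for small $\eta$. Set $\tau_j=1/2$ for $j<J_1/\gamma$, and $\tau_j=\tau$ otherwise. In the first range $\delta\le2^{-j\gamma}$. In the second range $M\le2^{j+1}$, because $\gamma\le s$. Also $\delta M\le2$. So (21) holds, and (22) defines a member of $\mathcal G$ for small $\eta$.

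Consider two vectors $\zeta$ that differ in one coordinate, and let $y_j=h_j-h_j'$ be the difference of their pieces. It vanishes for $j<J_1/\gamma$, and it is supported over a cube of volume $M^{-k}\asymp\delta^{k/s}$. For $j\ge J_1/\gamma$, we have $|\partial^\lambda(\tau-\tau')|\le C\eta\delta2^{j|\lambda|}$ for $|\lambda|\le r$. Differentiating along the segment from $\tau$ to $\tau'$ and using (20) gives, with constants independent of $\eta$,
$$[y_j,y_j]_j\le C\eta^2\delta^{2+k/s}2^{j(\kappa+2)},\qquad \|y_j\|_2^2\le C\delta^{k/s}2^{-j(2\alpha+1)}\min(1,\eta2^j\delta)^2. \tag{31}$$

Given the design, the two laws of the data are normal with covariance $\Sigma+\sigma^2I$. Their means differ by $\Delta\mathbf y$, where $\mathbf y$ is the vector of values of $\sum_jy_j$ at the design points. Apply (24) to the levels $j\le J$. The Cauchy–Schwarz inequality then gives
$$\mathbf y^\top(\Sigma+\sigma^2I)^{-1}\mathbf y=\sup_{\mathbf t\ne0}\frac{(\mathbf t^\top\mathbf y)^2}{\mathbf t^\top\Sigma\mathbf t+\sigma^2|\mathbf t|^2}\le C_0\sum_{j\le J}[y_j,y_j]_j+\frac1{\sigma^2}\sum_l\Big(\sum_{j>J}y_j(X_l)\Big)^2.$$
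Average over the design, and use the bounded overlap of the spectra. The Kullback–Leibler divergence between the two laws is then at most
$$C\sum_{j\le J}[y_j,y_j]_j+Cn\sum_{J<j\le J_1}\|y_j\|_2^2+Cn\sum_{j>J_1}\|y_j\|_2^2 .$$

We bound the three terms by (31). The first vanishes unless $J\ge J_1/\gamma$. In that case $J\le i_{J_1}\le J+K$, and since $\kappa>0$ the term is at most
$$C\eta^2n\delta^{2+k/s}2^{J(1-2\alpha)}\le C\eta^2N_{J_1}.$$
The second term is at most $C\eta^2n\delta^{2+k/s}\sum_j2^{j(1-2\alpha)}$, where the sum runs over $\max(J,J_1/\gamma)\le j\le J_1$. This range begins at most $K$ levels below $i_{J_1}$, so the term is at most $C\eta^2N_{J_1}$. For the third term, the inequality $\min(1,x)^2\le x^{1/2}$ gives the bound
$$C\eta^{1/2}n\delta^{2\alpha+1+k/s}\le C\eta^{1/2}N_{J_1}.$$

For a small fixed $\eta$, the divergence is thus at most $1/2$. By Pinsker's inequality, neighboring laws are within $1/2$ in total variation. By Assouad's lemma (Tsybakov (2009), Theorem 2.12), any estimator of $\zeta$ then has expected Hamming error at least $M^k/4$ for some $\zeta$. Changing one coordinate changes $\tau$ by $\eta\delta M^{-k}\|\chi_1\|_1$ in $L^1$, and different coordinates act on disjoint cubes. Hence $R_n\ge c\delta$. ∎
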